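\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\KK}{\mathcal K_\infty}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sw}{\mathsf p}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\card}{\operatorname{card}}

\title{\LARGE\bf Initial-State Opacity under Average Dwell Time:\\
A Sharp Boundary between Finite Abstraction and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
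\maketitle

\begin{abstract}
Liu, Swikir, and Zamani verify approximate initial-state opacity of networks of discrete-time switched systems through finite abstractions, assuming a minimum dwell time. We determine when this assumption can be relaxed to an average dwell time $\tau>1$ with chatter bound $N_0$. If $\tau$ is rational or $N_0<1$, their compositional construction extends, under incremental stability and small-gain conditions. For every other fixed pair $(\tau,N_0)$, no algorithm distinguishes exactly opaque systems from systems that reveal their secret at the full diameter of the output set. This holds for a single scalar system with affine contracting modes and a piecewise linear output map. For $N_0\ge3$ it holds for the two-mode dynamics of their case study, with the output map as the only input. For rational $N_0\ge1$, we also show that, within a bounded interval, the irrational values of $\tau$ at which such a scalar system is not opaque can be those of any effectively open set.
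\end{abstract}

\section{Introduction}
The measurements transmitted by a cyber-physical system may tell an eavesdropper more than its designer intended. \emph{Opacity} is the requirement that they never give away a designated secret; see \cite{survey} for an overview. It is decidable for finite automata \cite{SH}. It remains decidable, in exponential space, for modular automata \cite{MY} and for timed automata in discrete time \cite{ADL}.

For continuous state sets, Yin, Zamani, and Liu \cite{YZL} introduced approximate opacity and verified it on finite abstractions of incrementally stable systems. Building on \cite{GPT,SZ}, Liu, Swikir, and Zamani \cite{LSZ} made this approach compositional for networks of switched systems. They assume multiple incremental Lyapunov functions, a small-gain condition, and a minimum dwell time between switches.

In stability theory, a minimum dwell time is routinely weakened to an \emph{average} dwell time \cite{HM}: any $j$ consecutive instants contain at most $N_0+j/\tau$ switches. The assumption of \cite{LSZ} that compares the Lyapunov functions of different modes is itself adapted from a paper on average dwell time \cite{VCL}. One would therefore expect the results of \cite{LSZ} to allow the same weakening.

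In this paper, we show that the answer depends on the arithmetic of $\tau$. If $\tau$ is rational or $N_0<1$, the construction extends under stability and small-gain conditions (Theorem~\ref{th:abs}). For $N_0\ge1$, however, the size of any abstraction may have to grow with the numerator of $\tau$ (Proposition~\ref{pr:size}). For every irrational $\tau>1$ and every $N_0\ge1$, opacity is undecidable, even with the largest possible gap between positive and negative instances (Theorem~\ref{th:main}). The hard instances are scalar systems with affine modes and piecewise linear output maps, and they contract under arbitrary switching. Hence faster contraction, weaker coupling, or a different verification method cannot remove the obstruction. For $N_0\ge3$, the dynamics can be fixed to those of the case study in \cite{LSZ} (Theorem~\ref{th:two}).

Restricting the data to rational numbers does not avoid the problem. If a Lyapunov function shrinks by $1/4$ per step and may triple at a switch, then requiring the resulting bound to decay at rate $1/2$ gives $\tau=\log_23$. Moreover, opacity for all rational $\tau$ in a fixed interval is undecidable as well (Corollary~\ref{co:sets}).

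Opacity is known to be undecidable for dense-time automata \cite{Cassez} and Petri nets \cite{TLSG}. The results closest to ours in technique are the undecidability of trace inclusion for one-counter nets \cite{HMT}, whose counter is unbounded, and of reachability for timed automata with irrational constants \cite{Miller}, which have several dense clocks. Here time is discrete, and the only long-term memory is one bounded variable that the dynamics cannot read. We know of no earlier undecidability result for opacity under average dwell time. As in \cite{AD,HMT}, one side of a language inclusion proposes a computation and the other side looks for a mistake. Our counters use a classical property of Sturmian words \cite[Ch.~2]{Lothaire}. The admissible switching patterns form a bounded density shift, and Stanley \cite{Stanley} studied when such shifts are finite-state, so we claim no novelty for Lemma~\ref{le:debt}.

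\section{Notation and Preliminaries}
\emph{Notation}: We write $[u;t]$ and $(u;t]$ for intervals of integers, $\fr r=r-\lfloor r\rfloor$ for the fractional part, and $\|\cdot\|$ for the infinity norm. The class $\KK$ consists of the increasing homeomorphisms of $[0,\infty)$, and $\mathcal I_d$ is the identity. A \emph{factor} of a word is a block of consecutive letters, and $0^j$ is the word of $j$ zeros. Finite automata are nondeterministic and have one initial state.

\subsection{Discrete-Time Switched Systems}
As in \cite{LSZ}, a network consists of $N$ subsystems
\[
x_i(t+1)=f_{i,\sw_i(t)}(x_i(t),w_i(t)).
\]
Subsystem $i$ has a bounded state set $\X_i$, initial and secret sets $\X_{0_i},\X_{s_i}\subseteq\X_i$, a finite set of modes $P_i$, and an output map $h_i=(h_{ij})_j$. Its internal input $w_i$ collects the values $h_{ji}(x_j)$ of its neighbors $j\in\mathcal N_i$. The output of the network is $(h_{ii}(x_i))_i$. Its initial and secret sets are the products of the local ones. The following hypotheses are those of \cite{LSZ}, with the worst case taken over the modes.

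\begin{assumption}\label{as}
Each subsystem (index omitted) has functions $V_p$, constants $\kappa\in(0,1)$ and $\mu\ge1$, and $\ell,\underline\alpha,\overline\alpha,\rho,\gamma\in\KK$ such that, for all arguments,
\begin{gather*}
\|h(x)-h(y)\|\le\ell(\|x-y\|),\qquad V_p\le\mu V_{p'},\\
\underline\alpha(\|x-y\|)\le V_p(x,y)\le\overline\alpha(\|x-y\|),\\
V_p(f_p(x,w),f_p(y,w'))\le\kappa V_p(x,y)+\rho(\|w-w'\|),\\
V_p(x,y)\le V_p(x,z)+\gamma(\|y-z\|).
\end{gather*}
\end{assumption}

Our lower bounds use only the simplest such networks.

\begin{definition}
A \emph{scalar system} is a single subsystem without internal input in which $\X$ is a compact interval, $\X_0\not\subseteq\X_s$ are finite unions of closed intervals, $f_p(x)=a_px+b_p$ with $0<a_p<1$, and $h:\X\to[0,1]^q$ is continuous and piecewise linear. All data are rational.
\end{definition}

Scalar systems satisfy Assumption~\ref{as} with $V_p(x,y)=|x-y|$ and $\mu=1$.

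\subsection{Average Dwell Time and Transition Systems}
Throughout, $\tau>1$ and $N_0>0$ are real and $\theta=1/\tau$. The \emph{pattern} of a switching signal $\sw$ is the binary word $s_1s_2\cdots$ with $s_t=1$ iff $\sw(t)\ne\sw(t-1)$. Its \emph{counting function} is $S(t)=s_1+\dots+s_t$, and its \emph{excess} is $E(t)=S(t)-\theta t$.

\begin{definition}
A finite or infinite pattern is \emph{admissible} for $(\tau,N_0)$ if
\begin{equation}\label{eq:adt}
S(t)-S(u)\le N_0+\theta(t-u)\quad\text{for all }0\le u\le t.
\end{equation}
\end{definition}

A minimum distance $k_d\ge2$ between switches is the case $(\tau,N_0)=(k_d,1-1/k_d)$. The \emph{debt} $l(t)=E(t)-\min_{u\le t}E(u)$ satisfies
\begin{equation}\label{eq:debt}
l(0)=0,\qquad l(t)=\max\{0,\,l(t-1)+s_t-\theta\},
\end{equation}
and a pattern is admissible iff its debt never exceeds $N_0$. This is the discrete form of the usual timer for average dwell time \cite{GST}. We use two facts.

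(F1) Factors of admissible patterns are admissible. If $M\theta\ge N_0$ and $s,s'$ are admissible, then so is $s0^Ms'$, because the debt after $s0^M$ is zero.

(F2) If $N_0\ge1$, then
\[
G(t)=\min\{t,\lfloor N_0+\theta t\rfloor\}
\]
is the counting function of an admissible pattern, because $\theta t\le G(t)\le N_0+\theta t$. By \eqref{eq:adt}, it is the largest one.

Let $D$ be the set of debts attained by admissible patterns. The transition system $T(\Sigma)$ of a network $\Sigma$ has states $(x_i,p_i,l_i)_i$ with $l_i\in D$. In one step, $x_i$ is updated in mode $p_i$, a next mode is chosen, and $l_i$ is updated by \eqref{eq:debt}, subject to $l_i\le N_0$. Initial states have $x_i\in\X_{0_i}$, arbitrary modes, and zero debts. Outputs and secrecy depend only on $(x_i)_i$. This is the model of \cite{LSZ} with the debt in place of the dwell-time counter.

\subsection{Approximate Opacity}
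The \emph{distance} of two runs of equal length is the maximum over time of the norm of the difference of their outputs. A run from an initial state is \emph{secret} if that state is secret, and \emph{non-secret} otherwise.

\begin{definition}
A transition system is \emph{$\delta$-opaque} ($\delta$-approximate initial-state opaque \cite{YZL}) if every finite secret run is within distance $\delta$ of a non-secret run. Its \emph{opacity level} is the infimum of such $\delta$. We call it \emph{revealing} if some finite secret run is at distance at least $1$ from every non-secret run.
\end{definition}

We apply these terms to $\Sigma$ through $T(\Sigma)$. Every scalar system is $1$-opaque, so a revealing one has the worst possible level.

\begin{definition}[\cite{YZL,LSZ}]\label{de:rel}
A relation between the states of $T$ and $\hat T$ is an \emph{$\hat\varepsilon$-InitSOP simulation relation} from $T$ to $\hat T$ if:
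\begin{enumerate}
\item each secret initial state of $T$ is related to one of $\hat T$, and each non-secret initial state of $\hat T$ is related to one of $T$;
\item the outputs of related states differ by at most $\hat\varepsilon$;
\item for related states, every successor of either one is related to some successor of the other.
\end{enumerate}
\end{definition}

Given such a relation, $\delta$-opacity of $\hat T$ implies $(\delta+2\hat\varepsilon)$-opacity of $T$ \cite{YZL}.

\section{Construction of Symbolic Models}
In this section, we determine when the method of \cite{LSZ} applies. We first count the debts.

\begin{lemma}\label{le:debt}
The set $D$ is finite iff $\tau$ is rational or $N_0<1$. If $N_0\ge1$ and $\tau$ has numerator $\nu$ in lowest terms, then $\card D=\lfloor\nu N_0\rfloor+1$.
\end{lemma}
\begin{proof}
For rational $\tau$ we have $D\subseteq\nu^{-1}\Z\cap[0,N_0]$. Let $\tau$ be irrational and $N_0<1$, and choose $j\ge1$ with $\fr{-j\theta}>N_0$. A debt that was last zero $i$ steps ago equals $\fr{-i\theta}$. Hence $i$ never reaches $j$, and $D$ is finite.

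Let $N_0\ge1$ and $c\in[1,N_0]$. Starting from a debt $l\le c$, follow the \emph{greedy rule with cap $c$}: switch iff $l+1-\theta\le c$. When this rule does not switch, $l-\theta>c-1\ge0$, so the truncation in \eqref{eq:debt} is never active. The debt enters $(c-1,c]$ and stays there, rotating by $-\theta$ modulo $1$. It thus visits every point of $\nu^{-1}\Z\cap(c-1,c]$ if $\tau$ is rational, and a dense subset of $(c-1,c]$ otherwise. These intervals cover $(0,N_0]$.
\end{proof}

The next result adapts the argument of \cite{LSZ}, with the Lyapunov function weighted by the debt. Put $\lambda_i=\kappa_i\mu_i^\theta$ and $\alpha_i=\mu_i^{-N_0}\underline\alpha_i\circ\ell_i^{-1}$. The condition $\lambda_i<1$ is the classical bound $\tau>\ln\mu_i/\ln(1/\kappa_i)$.

\begin{theorem}\label{th:abs}
Let $\tau$ be rational or $N_0<1$. Suppose that Assumption~\ref{as} holds, that $\lambda_i<1$ for all $i$, and that the gains
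\[
\gamma_{ij}=(1-\lambda_i)^{-1}\mu_i^\theta\rho_i\circ\alpha_j^{-1},\qquad j\in\mathcal N_i,
\]
have composition less than $\mathcal I_d$ along every cycle. Then, for every $\hat\varepsilon>0$, there is a network $\hat T$ of finite local abstractions with $\hat\varepsilon$-InitSOP simulation relations from $T(\Sigma)$ to $\hat T$ and back. In particular, the two opacity levels differ by at most $2\hat\varepsilon$.
\end{theorem}
\begin{proof}
By \cite[Thm.~5.2]{DRW}, the cycle condition gives $\sigma_i\in\KK$ with $\gamma_{ij}(\sigma_j(r))<\sigma_i(r)$ for all $r>0$ and $j\in\mathcal N_i$. Take $\varepsilon_i=\sigma_i(r)$, with $r$ so small that $\alpha_i^{-1}(\varepsilon_i)\le\hat\varepsilon$ for all $i$. Let $\vartheta_i=\max_{j\in\mathcal N_i}\alpha_j^{-1}(\varepsilon_j)$, with $\max\varnothing=0$. For small $\eta_i>0$ we have $\overline\alpha_i(\eta_i)\le\varepsilon_i$ and
\[
\mu_i^\theta\big(\rho_i(\vartheta_i)+\gamma_i(\eta_i)\big)\le(1-\lambda_i)\varepsilon_i.
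\]
Partition $\X_i$ into finitely many cells of diameter at most $\eta_i$, so that $\X_{0_i}$ and $\X_{s_i}$ are unions of cells. Choose a point in each cell. The local abstraction is the subsystem restricted to these points, with each successor replaced by the point of its cell. Modes and debts are kept exactly, so it is finite by Lemma~\ref{le:debt}.

Relate two network states if their modes and debts agree and $\mathcal V_i:=\mu_i^{-l_i}V_{i,p_i}(x_i,\hat x_i)\le\varepsilon_i$ for all $i$. Then $\|h_i(x_i)-h_i(\hat x_i)\|\le\alpha_i^{-1}(\varepsilon_i)$. This gives condition 2 of Definition~\ref{de:rel} and $\|w_i-\hat w_i\|\le\vartheta_i$. Let both networks choose the same next modes, and let $s$ be the switching bit of subsystem $i$. Since $s-l_i^+\le\theta-l_i$,
\begin{align*}
\mathcal V_i^+&\le\mu_i^{\theta-l_i}V_{i,p_i}(x_i^+,\hat x_i^+)\\
&\le\lambda_i\mathcal V_i+\mu_i^\theta\big(\rho_i(\vartheta_i)+\gamma_i(\eta_i)\big)\le\varepsilon_i,
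\end{align*}
which is condition 3. Each concrete initial state is related to its rounded version, and each abstract one to itself. So condition 1 holds in both directions.
\end{proof}

No abstraction can do with fewer debt values in general. Consider a subsystem of the case study in \cite{LSZ}, with zero internal input and with its state interval closed:
\begin{equation}\label{eq:case}
\begin{gathered}
f_1(x)=0.05x+0.1,\qquad f_2(x)=0.1x+0.15,\\
\X=[0,0.6].
\end{gathered}
\end{equation}

\begin{proposition}\label{pr:size}
Let $N_0\ge1$, and let $\Sigma$ be \eqref{eq:case} with $h(x)=x$ and $\X_0\cap\X_s\ne\varnothing$. If there is an $\hat\varepsilon$-InitSOP simulation relation from $T(\Sigma)$ to $\hat T$ with $\hat\varepsilon<0.01$, then $\hat T$ has at least $\card D$ states.
\end{proposition}
\begin{proof}
By conditions 1 and 3, every $l\in D$ is the debt of a state related to some state of $\hat T$. Suppose that states with debts $l<l'$ are related to the same one. Then every run from the first is within distance $2\hat\varepsilon<0.02$ of a run from the second. Since $f_1(\X)=[0.1,0.13]$ and $f_2(\X)=[0.15,0.21]$, the two runs apply the same modes. From $l$, the greedy rule with cap $N_0$ reaches a debt above $N_0-(l'-l)$ without truncation. From $l'$, the same modes lead to a debt above $N_0$, a contradiction.
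\end{proof}

\section{Simulation of Counter Machines}
Proposition~\ref{pr:size} rules out one verification method for irrational $\tau$. To rule out all of them, we show that comparing two admissible patterns is enough to simulate a counter machine. Let
\[
\omega_j=\lfloor(j+1)\theta\rfloor-\lfloor j\theta\rfloor\in\{0,1\},\qquad j\in\Z.
\]

\begin{definition}
A \emph{machine} $\cM$ is a finite automaton with finitely many counters, initially zero. Each transition applies one instruction to one counter $c$:
\begin{itemize}
\item $\mathsf{zero}$ is enabled iff $c=0$;
\item $\mathsf{dec}$ subtracts one and is enabled iff $c>0$;
\item $\mathsf{inc}^b$, for $b\in\{0,1\}$, adds one and is enabled iff $\omega_{c+1}=b$.
\end{itemize}
The machine \emph{accepts $\tau$} if it can reach an accepting state.
\end{definition}

Offering both $\mathsf{inc}^0$ and $\mathsf{inc}^1$ gives an ordinary increment. Machines can therefore simulate Turing machines \cite{Minsky}, and in addition they can read $\omega$.

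\subsection{Counters from Strict Inequalities}
A \emph{program} of dimension $d$ is a sequence of steps $(m_k,n_k)$, $k\in[1;J]$, with $J\ge1$ and $m_k,n_k\in\{-1,0,1\}^d$. Its \emph{values} are the vectors $r_1,\dots,r_J$ given by
\[
r_0=0,\qquad r_k=r_{k-1}+m_k+\theta n_k.
\]

\begin{lemma}\label{le:prog}
From $\cM$ one can compute $d$ and a regular set $\mathcal P$ of programs such that, for every $\tau>1$:
\begin{enumerate}
\item[(a)] if a program in $\mathcal P$ has all its values in $(0,\infty)^d$, then $\cM$ accepts $\tau$;
\item[(b)] if $\tau$ is irrational and accepted by $\cM$, then a program in $\mathcal P$ has all its values in $(0,1)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We group the coordinates into pairs, called \emph{heads}, and give each counter two heads. The first step sets every head to $(\theta,1-\theta)$, which we call position $1$. A \emph{right move} with label $b\in\{0,1\}$ adds $(\theta-b,b-\theta)$ to one head and increases its position by one. A \emph{left move} with label $b$ does the opposite. The coordinates of a head at position $j$ sum to $1$, and the first is congruent to $j\theta$ modulo $1$. Moreover, $\fr{(j+1)\theta}=\fr{j\theta}+\theta-\omega_j$. Hence all values are positive iff every move between positions $j$ and $j+1$ has label $\omega_j$ and no head visits a position $j$ with $j\theta\in\Z$. In that case they lie in $(0,1)^d$.

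A head \emph{reads} $b$ by moving right and then left, both with label $b$. A program in $\mathcal P$ first moves each head to the right any number of times. Then the two heads of each counter read $0$ and $1$, respectively. Finally, the program follows a path of $\cM$ from the initial state to an accepting state, translating the instructions as follows:
\begin{itemize}
\item $\mathsf{zero}$: the two heads read $0$ and $1$, respectively;
\item $\mathsf{dec}$: they read the same symbol and both move left;
\item $\mathsf{inc}^b$: both move right and then both read $b$.
\end{itemize}
Unspecified labels are arbitrary. This set of programs is regular.

(a) Let $j,j'$ be the positions of the heads of a counter when the simulation starts, so that $\omega_j=0$ and $\omega_{j'}=1$. By induction, after each instruction they are at $j+c$ and $j'+c$ for some $c\ge0$, and $\omega_{j+i}=\omega_{j'+i}$ for $i\in[1;c]$. The heads thus see different symbols iff $c=0$, so $\mathsf{zero}$ and $\mathsf{dec}$ are simulated correctly.

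For $i\in[1;c+1]$, the sum $\omega_j+\dots+\omega_{j+i-1}$ is one less than the corresponding sum for $j'$. Both sums telescope and belong to $\{\lfloor i\theta\rfloor,\lfloor i\theta\rfloor+1\}$, so the first equals $\lfloor i\theta\rfloor$. Taking differences gives $\omega_{j+i}=\omega_i$ for $i\in[1;c]$. Hence $\mathsf{inc}^b$ is also simulated correctly.

(b) Let $H$ bound the counters in an accepting run, and let $\epsilon>0$ be the least distance from $\theta,2\theta,\dots,(H+1)\theta$ to $\Z$. Choose $j,j'\ge1$ with $\fr{j\theta}<\epsilon$ and $\fr{j'\theta}>1-\epsilon$. For $i\in[1;H+1]$,
\begin{align*}
\lfloor(j+i)\theta\rfloor&=\lfloor j\theta\rfloor+\lfloor i\theta\rfloor,\\
\lfloor(j'+i)\theta\rfloor&=\lfloor j'\theta\rfloor+\lfloor i\theta\rfloor+1.
\end{align*}
So $\omega_j=0$, $\omega_{j'}=1$, and both are followed by $\omega_1\cdots\omega_H$. The run can be simulated from these positions, and no head visits position $0$.
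\end{proof}

\subsection{Strict Inequalities from Admissibility}
For an automaton $\cA$ over $\Gamma\times\{0,1\}$, we write its inputs as pairs $(w,s)$ of a word over $\Gamma$ and a pattern of the same length. Put
\[
\cL(\cA)=\{w:\cA\text{ accepts }(w,s)\text{ for some admissible }s\}.
\]
This language depends on $(\tau,N_0)$.

\begin{lemma}\label{le:incl}
Let $K\ge2$ be an integer and $M=K^2$. From $\cM$ and $K$ one can compute automata $\cA,\cB$ whose accepted patterns end with $0^M$ and have no factor $0^{5M}$, such that, for all $\tau\in(1,K]$ and $N_0\in[1,K]$:
\begin{enumerate}
\item[(a)] if $\cM$ does not accept $\tau$, then $\cL(\cA)\subseteq\cL(\cB)$;
\item[(b)] if $\tau$ is irrational and accepted by $\cM$, then $\cL(\cA)\not\subseteq\cL(\cB)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $M\theta\ge N_0$, so (F1) applies, and that the pattern of $G$ has no factor $0^K$. Take $d$ and $\mathcal P$ from Lemma~\ref{le:prog}.

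\emph{Step 1: the automaton $\cA$.}
The alphabet $\Gamma$ has a pause letter, whose bit is $0$, and round letters, each consisting of a bit and an optional \emph{mark} in $\{-1,0,1\}^2$. A \emph{pause} is $M$ pause letters. A \emph{round} is a word of round letters with exactly $d$ marks, at least two zero bits before the first mark, and no $K$ consecutive zero bits. A \emph{transcript} is a word
\[
\text{pause}\ \text{round}_1\ \text{pause}\ \cdots\ \text{round}_J\ \text{pause}
\]
in which the $i$-th mark of round $k$ is $(m_{k,i},n_{k,i})$, for some program in $\mathcal P$. Let $\cA$ accept $(w,s)$ iff $w$ is a transcript and $s$ is its sequence of bits. Such an $s$ has no factor $0^{2M}$.

Fix a transcript, with counting function $S$ and excess $E$. Let $t_{k,i}$ be the time of the $i$-th mark of round $k$, and let $v_k$ be the last time of that round. For a time $t$ in round $k$, define the \emph{reserve}
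\[
R(t)=N_0-\big(E(t)-E(v_{k-1}+M)\big).
\]
Set $v_0=t_{0,i}=0$ and $R(0)=0$. If $s$ is admissible, all reserves are nonnegative.

\emph{Step 2: the automaton $\cB$.}
With a pair $(k,i)\in[1;J]\times[1;d]$ we associate
\begin{gather*}
u=t_{k-1,i},\qquad t=t_{k,i},\qquad t'=t-M-n_{k,i},\\
Z=S(t)-S(u)+m_{k,i}.
\end{gather*}
The interval $(u;t]$ contains a pause and two further zeros. Therefore $u<t'<t$ and
\begin{equation}\label{eq:room}
Z\le t'-u,\qquad Z\le S(t')-S(u)+M+2.
\end{equation}
Let $\cB$ accept $(w,\bar s)$ iff $w$ is a transcript, $\bar s$ ends with $0^M$ and has no factor $0^{5M}$, and for some $(k,i)$ the counting function $\bar S$ of $\bar s$ satisfies
\begin{gather}
\bar S(t')-\bar S(u)\ge Z,\label{eq:quota}\\
0\le\big(\bar S(j)-\bar S(u)\big)-\big(S(j)-S(u)\big)\le M+2\label{eq:lead}
\end{gather}
for all $j\in[u;t']$. A finite automaton can check this. It guesses $i$ and $u$, tracks the bounded difference in \eqref{eq:lead}, guesses $t'$, and inspects the at most $M+1$ letters from there to $t$.

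\emph{Step 3: the language of $\cB$.}
We claim that a word $w\in\cL(\cA)$ belongs to $\cL(\cB)$ iff, for some $(k,i)$,
\begin{equation}\label{eq:fits}
Z\le N_0+\theta(t'-u).
\end{equation}
Necessity follows from \eqref{eq:quota} and \eqref{eq:adt}. For sufficiency, define $\bar s$ on $(u;t']$ by
\[
\bar S(j)-\bar S(u)=\min\{G(j-u),\ S(j)-S(u)+M+2\}.
\]
Over any interval, this minimum grows by no more than the term that attains it at the left end. So this piece is an admissible pattern. It starts with $1$, and it has no factor $0^{2M}$ because both terms grow over any $2M$ steps. Condition \eqref{eq:lead} holds because $G(j-u)\ge S(j)-S(u)$ by (F2). Condition \eqref{eq:quota} follows from \eqref{eq:room} and \eqref{eq:fits}.

Outside $(u;t']$, put ones exactly at the multiples of $M$ in $[1;|w|-M]$ that are not in $(u-M;t'+M]$. A pattern with period $M$ and one switch per period is admissible, so $\bar s$ is admissible by (F1). It ends with $0^M$, and its runs of zeros are shorter than $2M+M+M+M$. This proves the claim.

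Inequality \eqref{eq:fits} can be written as
\[
m_{k,i}+\theta n_{k,i}\le N_0-M\theta-\big(E(t)-E(u)\big).
\]
Splitting $(u;t]$ at the two ends of the pause gives
\[
E(t)-E(u)=\big(R(u)-R(v_{k-1})\big)-M\theta+\big(N_0-R(t)\big).
\]
Both $N_0$ and $M\theta$ cancel. Hence $w\in\cL(\cA)$ lies outside $\cL(\cB)$ iff, for all $(k,i)$,
\begin{equation}\label{eq:key}
R(t_{k,i})+R(v_{k-1})<R(t_{k-1,i})+m_{k,i}+\theta n_{k,i}.
\end{equation}

\emph{Step 4: proof of (a).}
If $w\in\cL(\cA)\setminus\cL(\cB)$, then \eqref{eq:key} and induction on $k$ give $0\le R(t_{k,i})<r_{k,i}$ for all $k\ge1$. By Lemma~\ref{le:prog}(a), $\cM$ accepts $\tau$.

\emph{Step 5: proof of (b).}
Take a program in $\mathcal P$ with values in $(0,1)^d$, and $\epsilon>0$ with $2J\epsilon<r_{k,i}$ for all $k\ge1$ and all $i$. Let the bits of each round be a prefix of the pattern of $G$. By (F1) and (F2), the whole pattern is then admissible. For large $j$, the reserve after $j$ steps of a round is $\fr{N_0+\theta j}$. It visits every open subinterval of $(0,1)$ infinitely often. After waiting for two zeros, we can thus place the marks and end the round so that
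\[
(2k-1)\epsilon<r_{k,i}-R(t_{k,i})<2k\epsilon,\qquad R(v_k)<\epsilon.
\]
The left side of \eqref{eq:key} is then less than $r_{k,i}-2(k-1)\epsilon$, and the right side is at least this number. So the transcript lies in $\cL(\cA)\setminus\cL(\cB)$.
\end{proof}

\section{Undecidability Result}
We now turn the inclusion of Lemma~\ref{le:incl} into opacity. A switched system cannot forbid a sequence of modes, and a contracting one forgets whether its initial state was secret. The construction must therefore also supply a non-secret run for every signal that stops following the automata.

First, a scalar state can store a finite history. If $x(0)$ lies in one of the disjoint intervals $I_0,\dots,I_4$, say $I_\iota$, the \emph{history} of $x(t)$ is the word $\iota\,\sw(0)\cdots\sw(t-1)$.

\begin{lemma}\label{le:sensor}
Let $f_p:\X\to\X$, $p\in P$, be injective affine maps and $I_0,\dots,I_4\subseteq\X$ closed intervals, all rational. Suppose that the sets $I_\iota$ and $f_p(\X)$ are pairwise disjoint. Let $o$ be a function from histories to a finite set that depends only on the last $W$ symbols (on all of them, if there are fewer). Then one can compute a continuous piecewise linear $h:\X\to[0,1]^q$ such that $h(x(t))$ is the unit vector indexed by the value of $o$ on the history of $x(t)$.
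\end{lemma}
\begin{proof}
Consider the images of the $I_\iota$ under compositions of fewer than $W$ maps $f_p$, and the images of $\X$ under compositions of exactly $W$. Cancelling common outer maps shows that these finitely many closed intervals are pairwise disjoint. Each $x(t)$ lies in one of them, and this interval determines $o$. Give $h$ the required constant value on each, interpolate linearly between them, and extend it constantly to the ends of $\X$.
\end{proof}

From now on, $\X_0=I_0\cup\dots\cup I_4$ and $\X_s=I_0$. We specify $h$ by the letter $o_t$ assigned to the history $\iota\,\sw(0)\cdots\sw(t)$. The history $\iota$ alone gets a new letter $\bot$. Two runs are at distance $0$ if their letters agree, and at distance $1$ otherwise.

Given $\cA$ and $\cB$ from Lemma~\ref{le:incl}, append $(\$,0)$ to all accepted words, through transitions into a new accepting state with no outgoing transitions. From the results, form five disjoint automata, called \emph{components}:
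\begin{itemize}
\item $\cC_0$ is a copy of $\cA$;
\item $\cC_1,\cC_2$ are copies of $\cA$ with $\$$ relabeled as $\#$;
\item $\cC_3,\cC_4$ are copies of $\cB$.
\end{itemize}

A set $U\subseteq(0,\infty)$ is \emph{effectively open} if it is the union of a computably enumerable family of open intervals with rational endpoints.

\begin{theorem}\label{th:real}
From an integer $K\ge2$ and an enumeration algorithm for an effectively open set $U$, one can compute a scalar system $\Sigma$ such that, for all $\tau\in(1,K]$ and $N_0\in[1,K]$:
\begin{enumerate}
\item[(a)] if $\tau\notin U$, then $\Sigma$ is $0$-opaque;
\item[(b)] if $\tau\in U$ is irrational, then $\Sigma$ is revealing.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.}
Let $\cM$ use one counter to read $\omega_1,\omega_2,\dots$. At stage $j$ it knows $\lfloor j\theta\rfloor=\omega_1+\dots+\omega_{j-1}$, and hence a closed interval of length $1/j$ containing $\theta$. It accepts if the reciprocals of the points of this interval all lie in one of the intervals enumerated within $j$ steps. Thus $\cM$ accepts $\tau$ iff $\tau\in U$.

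Form the five components for $\cM$ and $K$. Give each a new initial state, joined to the old one by a transition labeled $(\#,1)$. Let the states also record the parity of the number of ones read. A \emph{block} is a path in a component whose bits are $10^j$ with $j\in[0;5M]$. We write $|p|$ for the length of a block $p$.

The modes of $\Sigma$ are the blocks. Take $\X=[0,1]$ and $\kappa=1/(2\card P+10)$. Of the intervals $[2j\kappa,(2j+1)\kappa]\subseteq\X$, use five as the $I_\iota$ and the others as the images of maps $f_p(x)=\kappa x+b_p$.

Call $t$ an \emph{entry time} if $t=0$ or $s_t=1$. Entry time $0$ is \emph{proper} if $\sw(0)$ starts at the initial state of $\cC_\iota$. An entry time $t>0$ is proper if $\sw(t)$ starts where $\sw(t-1)$ ends and the previous entry time is $t-|\sw(t-1)|$. Let $u$ be the last entry time in $[0;t]$. Set $o_t=\bot$ if $t$ is an improper entry time or $t-u\ge|\sw(t)|$. Otherwise, let $o_t$ be the letter on the $(t-u+1)$-th transition of $\sw(t)$. This rule uses only the last $5M+3$ symbols of the history, so Lemma~\ref{le:sensor} provides $h$. From an improper entry time on, the letters depend only on the modes from that time on.

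Every accepting path splits into blocks, and consecutive blocks differ because of the parity bit. To \emph{play} the path is to apply each block $p$ in turn for $|p|$ steps. Playing a path of $\cC_\iota$ labeled $(\#w\$,1s0)$ from $I_\iota$ produces the letters $\#w\$$ and the pattern $s0$, since time $0$ is not a switch.

\emph{Proof of (b).}
Take $w\in\cL(\cA)\setminus\cL(\cB)$, and play from $I_0$ an accepting path for $w$ with admissible $s$. Suppose that a run from $I_\iota$, $\iota\ne0$, also produces $\#w\$$. This word contains no $\bot$. So the run follows a path from the initial state of $\cC_\iota$, whose bits after the first are the pattern of the run. The path reads $\$$, so $\iota\in\{3,4\}$ and $w\in\cL(\cB)$, a contradiction.

\emph{Proof of (a).}
Here $\cL(\cA)\subseteq\cL(\cB)$. Extend a given finite secret run to an infinite one by holding its last mode. Let $\sw$ be its signal and $t^*\le\infty$ its first improper entry time. All modes before $t^*$ belong to $\cC_0$. Conditions on $\sw(t^*)$ below are void if $t^*=\infty$.

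Suppose that $\$$ is not produced before $t^*$. Choose $\iota\in\{1,2\}$ such that $\sw(t^*)$ is not in $\cC_\iota$. Start in $I_\iota$, apply the copy of $\sw(t)$ in $\cC_\iota$ for $t<t^*$, and apply $\sw(t)$ for $t\ge t^*$. This run has the same pattern as the given one, and the same letters before $t^*$. The time $t^*$ is an improper entry time of both runs, so the remaining letters agree too.

Suppose instead that $\$$ is produced at a time $T+1<t^*$. Then the run has played an accepting path, with letters $\#w\$$ for some $w\in\cL(\cA)$. No block can follow this path. So there is no switch strictly between $T+1$ and $t^*$, and the letters there are $\bot$. Choose an admissible $\bar s$ such that $\cB$ accepts $(w,\bar s)$, and $\iota\in\{3,4\}$ such that $\sw(t^*)$ is not in $\cC_\iota$. From $I_\iota$, play the corresponding path of $\cC_\iota$, hold its last block until $t^*$, and then follow $\sw$. Again $t^*$ is improper for both runs, and all letters agree. The new pattern is $\bar s\,s_{T+1}s_{T+2}\cdots$. It is admissible by (F1), because $\bar s$ ends with $0^M$.
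\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix real numbers $\tau>1$ and $N_0>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\tau$ is rational or $N_0<1$;
\item[(ii)] every network satisfying the stability and small-gain hypotheses of Theorem~\ref{th:abs} has, for every $\hat\varepsilon>0$, an $\hat\varepsilon$-InitSOP simulation relation to a finite transition system;
\item[(iii)] some algorithm computes the opacity level of a given scalar system to any given precision;
\item[(iv)] some algorithm accepts all $0$-opaque scalar systems and rejects all revealing ones.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:abs}, Proposition~\ref{pr:size}, and Lemma~\ref{le:debt} show that (i) and (ii) are equivalent. Under (i), the debt is tracked by a fixed finite automaton, so the abstraction in Theorem~\ref{th:abs} is computable from a scalar system. Its level is one of the finitely many distances between its outputs, and each can be tested by a subset construction \cite{YZL}. This gives (iii), which implies (iv).

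If (i) fails, fix an integer $K\ge\max\{\tau,N_0\}$. Given a Turing machine, enumerate the interval $(1,K+1)$ if it halts, and nothing otherwise. The system of Theorem~\ref{th:real} is revealing in the first case and $0$-opaque in the second. An algorithm as in (iv) would decide the halting problem.
\end{proof}

\begin{corollary}\label{co:sets}
Fix rational numbers $N_0\ge1$, $\delta\in[0,1)$, and $1<\tau_1<\tau_2$.
\begin{enumerate}
\item[(a)] It is undecidable whether a scalar system is $\delta$-opaque for all rational $\tau\in(\tau_1,\tau_2)$.
\item[(b)] A set is the set of irrational $\tau\in(\tau_1,\tau_2)$ at which some fixed scalar system is not $\delta$-opaque iff it is the set of irrational points of an effectively open subset of $(\tau_1,\tau_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For each $T$, finitely many computable rational points cut $(\tau_1,\tau_2)$ into open intervals on which the set of admissible patterns of length $T$ is constant. So a system that is revealing at an irrational $\tau$ is revealing at all nearby rational values. The reduction in the proof of Theorem~\ref{th:main}, with $K\ge\max\{\tau_2,N_0\}$, now gives (a).

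On each of these intervals, the existence of a secret run of length $T$ violating $\delta$-opacity is a sentence of linear real arithmetic, and hence decidable. Enumerating, over all $T$, the intervals on which it holds proves necessity in (b). Sufficiency is Theorem~\ref{th:real}.
\end{proof}

For example, $U=(1,2)\cup(2,3)$ gives a system that is $0$-opaque at $\tau=2$ and revealing at every irrational $\tau\in(1,3)$. A certificate from Theorem~\ref{th:abs} at one value of $\tau$ therefore need not extend to any neighborhood of it.

\begin{remark}
The output map can be made linear at the cost of dimension, with five points as initial set. With unit vectors $\mathbf e$ indexed by the history symbols, let $x^{(1)+}=\frac12\mathbf e_p$ and $x^{(j+1)+}=\frac12x^{(j)}\otimes\mathbf e_p$ for $1\le j<W$, starting from $x^{(j)}=2^{-j}\mathbf e_\iota^{\otimes j}$. These modes are affine contractions. The vector $2^Wx^{(W)}$ is the unit vector of the last $W$ symbols of the history, padded with $\iota$, so the output of Lemma~\ref{le:sensor} is a linear function of it.
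\end{remark}

\begin{remark}
Safety of the outputs of the same systems is easy. Reaching a given output letter is reachability, along an admissible pattern, in a finite graph whose edges carry bits. Since \eqref{eq:debt} is monotone, the targets are unreachable iff each vertex can be given an upward closed subset of $[0,N_0]$, so that this family contains the initial debts, is preserved by admissible steps, and is empty at the targets. Each subset is an interval, so this is a formula of linear real arithmetic in $(\theta,N_0)$. By quantifier elimination, safety is decidable for, say, $(\tau,N_0)=(\sqrt2,1)$, where opacity is not.
\end{remark}

\section{Case Study}
The systems of Theorem~\ref{th:real} have many modes. We finally show that the two modes \eqref{eq:case} from the case study of \cite{LSZ} suffice when $N_0\ge3$. Take
\[
I_\iota=[0.3+0.05\iota,\ 0.31+0.05\iota],\qquad\iota\in[0;4],
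\]
with $\X_0$ and $\X_s$ as before. Lemma~\ref{le:sensor} applies to these data. Let $\Sigma_h$ be the resulting scalar system with output map $h$.

\begin{theorem}\label{th:two}
Fix an irrational $\tau>1$ and $N_0\ge3$. No algorithm accepts every $h$ for which $\Sigma_h$ is $0$-opaque and rejects every $h$ for which $\Sigma_h$ is revealing.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists.

\emph{Step 1: $\theta$ is computable.}
Given a pattern $z$, assign $\$$ to the histories with $\iota=0$ and pattern exactly $z$, and $\bot$ to all others. The resulting system is revealing if $z$ is admissible, and $0$-opaque otherwise. So admissibility is decidable. By (F2), $G$ is computable, and $|G(t)/t-\theta|\le N_0/t$. Thus $\theta$ is a computable irrational, and all choices below can be made effectively.

\emph{Step 2: a code.}
Let $g=\lceil\tau\rceil$ and $\beta=g\theta\in(1,2)$. Fix an integer $K\ge N_0$ with $2/K<\beta-1$. Given a Turing machine, let $\cM$ simulate it with ordinary increments and accept when it halts. Form the five components for $\cM$ and $K$, as defined before Theorem~\ref{th:real}. Number their transitions $1,\dots,n$.

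Put $\xi_j=\fr{(g-j)\theta}$. By density, there are integers $g<j_1'<j_1<\dots<j_n'<j_n$ such that
\[
\xi_{j_e'}<\beta-1-2/K,\qquad\xi_{j_e}>\beta-1\qquad(e\in[1;n]).
\]
Choose an integer $Q>j_n+1/(1-\theta)$ with $\theta':=\fr{Q\theta}\in(1/K,2/K)$, and let
\[
C^-(j)=\lceil\theta j-\beta\rceil,\qquad C^+(j)=\lfloor\theta j-\theta'\rfloor.
\]
These are the least and greatest integers of an interval of length $\beta-\theta'\in(1,2)$. They differ iff $\xi_j+1\le\beta-\theta'$. So they differ at each $j_e'$ and agree at each $j_e$.

For a transition $e$, take the pattern of length $Q$ whose counting function is $0$ on $[0;g]$, $C^-$ on $[g;j_e]$, and $C^+$ on $[j_e;Q]$. Its excess is $-\beta$ at $g$, is $-\theta'$ at $Q$, and lies in $[-\beta,-\theta']$ in between. Consequently, it starts with $0^g1$, ends with $1$, and contains $0^g$ only as a prefix. By the choice of $Q$, it has a zero after time $j_n$. If the bit $b$ of $e$ is $1$, change its last zero to a one. Call the resulting word $c(e)$. It retains the three properties just listed, and its excess satisfies
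\begin{equation}\label{eq:profile}
-\beta=E(g)\le E(j)\le E(Q)=b-\theta',\quad j\in[g;Q].
\end{equation}
For $e<e'$, the counting functions of $c(e)$ and $c(e')$ differ at $j'_{e'}$, so the codewords are distinct. Two different occurrences of codewords cannot overlap. Otherwise the prefix $0^g$ of the later one would lie inside the earlier one or cover its final $1$.

\emph{Step 3: admissibility of coded paths.}
For a path $\pi$, let $c(\pi)$ be the concatenation of its codewords. Let $E'$ be the excess of the bits of $\pi$ with respect to $\theta'$. The debt of $c(\pi)$ does not increase during the prefix $0^g$ of a codeword. By \eqref{eq:profile}, on the rest of the $k$-th codeword it is largest at the end, where it equals
\begin{equation}\label{eq:final}
\beta+\max_{0\le j<k}\big(E'(k)-E'(j)\big).
\end{equation}
Hence $c(\pi)$ is admissible for $(\tau,N_0)$ iff the bits of $\pi$ are admissible for
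\[
(\tau',N_0')=(1/\theta',\ N_0-\beta).
\]
Here $\tau'\in(1,K)$ is irrational and $N_0'\in[1,K]$. By Lemma~\ref{le:incl} for these parameters, $\cL(\cA)\subseteq\cL(\cB)$ iff the Turing machine does not halt.

\emph{Step 4: the output map.}
Let $o_t$ be the letter of transition $e$ in either of two cases:
\begin{itemize}
\item $s_1\cdots s_t=c(e)$, and $e$ leaves the initial state of $\cC_\iota$;
\item $s_1\cdots s_t$ ends with $c(e')c(e)$, and $e$ starts where $e'$ ends.
\end{itemize}
Otherwise let $o_t=\bot$. Lemma~\ref{le:sensor} with $W=2Q+1$ gives $h$.

Suppose that $w\in\cL(\cA)\setminus\cL(\cB)$. Take a path $\pi$ of $\cC_0$ accepting $w\$$ with admissible bits, and a secret run with pattern $c(\pi)$ followed by no further switch. A run from $I_\iota$, $\iota\ne0$, with the same letters $o_Q,o_{2Q},\dots$ has a pattern starting with $c(\bar\pi)$, where $\bar\pi$ is a path from the initial state of $\cC_\iota$ that reads $w\$$. Then $\iota\in\{3,4\}$, and Step 3 gives $w\in\cL(\cB)$, a contradiction. So $\Sigma_h$ is revealing.

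Suppose that $\cL(\cA)\subseteq\cL(\cB)$. Write the pattern of a finite secret run as $c(\pi)z$, where $\pi$ is a longest possible path from the initial state of $\cC_0$. If $\pi$ does not read $\$$, let $\bar\pi$ be its copy in $\cC_\iota$ with $\iota\in\{1,2\}$. Otherwise, let $\bar\pi$ be an accepting path in $\cC_\iota$, $\iota\in\{3,4\}$, with the same letters and admissible bits. If $z$ starts with a codeword $c(e)$, choose $\iota$ so that $e$ is not in $\cC_\iota$.

The words $c(\pi)$ and $c(\bar\pi)$ have the same final debt. In the first case this follows from \eqref{eq:final}, since the bits are the same. In the second case both bit sequences end with $0^{M+1}$, so \eqref{eq:final} equals $\beta-\theta'$ for both. Thus $c(\bar\pi)z$ is admissible.

Consider a run from $I_\iota$ with this pattern. In both runs, every occurrence of a codeword is either one of those forming the coded path or lies within $z$, because occurrences cannot overlap. Those of the coded paths produce equal letters. One at the very start of $z$ produces $\bot$ in both runs, by the choices of $\pi$ and $\iota$. The letter produced by any later one depends only on $z$. Hence $\Sigma_h$ is $0$-opaque.

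The assumed algorithm therefore decides the halting problem, a contradiction.
\end{proof}

Theorem~\ref{th:two} leaves open the case of two modes with $1\le N_0<3$. Without a bound on the number of modes, Theorem~\ref{th:main} covers all $\tau>1$ and $N_0>0$.

\end{document}
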